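\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Pr}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ones}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Expansion Coding Beyond Exponential Noise:\\ When BSC Codes Achieve the High SNR Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expansion coding turns the additive exponential noise channel into a sequence of binary symmetric channels (BSCs), and achieves its capacity at high SNR. The method relies on the independence of the binary digits of the noise, and its reach beyond this channel has been an open question. It is shown that the deciding property is monotonicity. Consider nonnegative inputs with a mean constraint, and noise of finite mean whose density has bounded variation and is absolutely continuous except at one point at most. Then symbol-wise expansions, decoded level by level with BSC decoders, approach the capacity at high SNR if and only if the density is one-sided and monotone. Achievability follows from a new expansion built on a renewal process. The converse holds for any number of levels, any labeling and shaping, and decoder inputs with any fixed number $q$ of values. For the power-constrained Gaussian channel, the least gap to capacity of such schemes is shown to be of order $q^{-2}$ at each fixed SNR. For fixed $q$, this gap does not vanish as the SNR grows.
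\end{abstract}

\section{Introduction}

This work asks which additive noise channels can be reduced to binary symmetric channels (BSCs) without a loss in rate. Koyluoglu, Appaiah, Si, and Vishwanath~\cite{KASV} gave such a reduction for the additive exponential noise (AEN) channel~\cite{Verdu}. The binary digits of an exponential random variable are independent~\cite{Marsaglia,KASV}. Hence, once the carryovers are decoded, each digit of the input passes through a BSC, and the rates of these BSCs add up to the capacity at high SNR. The method was proposed in~\cite{KASV} as a general one, with the additive white Gaussian noise (AWGN) setting named as a target. Independent digits are exceptional, however, and the capacity result in the later account~\cite{SKAV} is also for exponential noise.

We keep the receiver of~\cite{KASV} and leave the rest of the design free. The input symbol is any function of any number of levels, which may be dependent. The levels are decoded in turn, each from a hard decision that is formed from the output symbol and the levels already decoded. We prove three results.
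\begin{itemize}
\item If the noise has a nonincreasing density on $[0,\infty)$, with finite mean and entropy, then BSC decoders come within any $\epsilon$ of the mean-constrained capacity at high SNR, using $\log_2\SNR+O(1)$ levels. Under an explicit decay condition, they approach the capacity at finite SNR too (Theorem~\ref{thm:ach}).
\item If the density has bounded variation, and more than half of this variation is absolutely continuous, then a gap to capacity remains at high SNR. This is so even with $q$-valued decisions (Theorem~\ref{thm:conv}). For densities of bounded variation that are absolutely continuous except at one point, the first two results together give a necessary and sufficient condition (Theorem~\ref{thm:iff}).
\item For the AWGN channel with a power constraint, the least gap is $\Theta(q^{-2})$ at each fixed SNR (Theorem~\ref{thm:awgn}). Thus no scheme of this type achieves the Gaussian capacity with BSC decoders.
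\end{itemize}

Expansion coding is a form of multilevel coding~\cite{Imai}. With soft decisions, multistage decoding preserves mutual information~\cite{Wachsmann}, and binary codes achieve the AWGN capacity~\cite{Abbe}. With hard decisions, rates have been computed for particular constellations and labelings~\cite{Wachsmann}. The effect of a \emph{single} output quantizer is also well studied~\cite{Singh}. In particular, one bit suffices for the AWGN capacity per unit energy~\cite{Koch}, and $q$ values cost a binary-input channel order $q^{-2}$ in the worst case~\cite{Kartowsky}. These results do not settle our question, because the information may be spread over arbitrarily many levels, each with its own quantizer. Our converse is uniform in the number of levels. It treats the conditional density of the output as a martingale that can only move in certain directions, a viewpoint related to the bi-martingales of~\cite{Aumann}. Our construction uses the classical fact that every nonincreasing distribution is the law of the age of a stationary renewal process (see~\cite{Feller} for renewal theory).

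Section~\ref{sec:model} defines the channel and the class of schemes. Section~\ref{sec:renewal} gives the two lemmas that take the place of independent digits. The main results are in Section~\ref{sec:main}, and Section~\ref{sec:discuss} discusses their scope. The bounds for the AWGN channel are proved in the Appendix.

\section{Channel model and background}\label{sec:model}

The channel is memoryless, with
\begin{equation}
Y=X+N,\qquad X\ge0,\qquad \EE[X]\le E_X .
\end{equation}
Throughout, the noise has a density $f$, with $\EE|N|<\infty$ and finite differential entropy $h(N)$. We write $E_N=\EE[N]$. The capacity is $C=\sup I(X;Y)$, and high SNR means $E_X\to\infty$ with $f$ fixed. Only in Theorem~\ref{thm:awgn} is the constraint replaced by a power constraint. Logarithms are natural unless marked, $H_b$ is the binary entropy function, $x^{\pm}=\max(\pm x,0)$, and $\TV(f)$ is the total variation of the function $f$.

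We first record the high SNR behavior of $C$. Let $\bar p(y)$ be the density proportional to $\exp(-y^+/E_X-y^-/\sqrt{E_X})$. For every admissible input,
\begin{align}
I(X;Y)+D(p_Y\|\bar p)&=-\EE\log\bar p(Y)-h(N)\nonumber\\
&\le\log\big(E_X+\sqrt{E_X}\big)+1+\frac{\EE|N|}{E_X}+\frac{\EE|N|}{\sqrt{E_X}}-h(N).\label{eq:dual}
\end{align}
An exponential input gives $I(X;Y)\ge h(X)-h(N)=\log(eE_X)-h(N)$. Therefore
\begin{equation}\label{eq:cap}
C=\log(eE_X)-h(N)+o(1),
\end{equation}
and the right side of \eqref{eq:dual} is $C+o(1)$.

An \emph{expansion with $q$-valued decisions} consists of levels $U^L=(U_1,\dots,U_L)$, with any alphabets and any joint distribution, an admissible input $X$ that is a function of $U^L$, and decisions
\begin{equation}
Q_l=\phi_l(Y,U^{l-1})\in\{0,\dots,q-1\}.
\end{equation}
The decoder of level $l$ sees $Q_l$ and the earlier levels. The rate and the loss of the expansion are
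\begin{equation}
R=\sum_{l=1}^L I(U_l;Q_l|U^{l-1}),\qquad \Lambda=I(X;Y)-R\ge0 .
\end{equation}
Let $C_q$ be the supremum of $R$ over all such expansions and all finite $L$. Decoding the carryovers, as in~\cite{KASV}, is an instance with $q=2$.

A \emph{BSC expansion} is one in which all $U_l$ and $Q_l$ are bits. With $e_l=\Prob\{Q_l\ne U_l\}$, we assign it the rate
\begin{equation}
R_{\BSC}=H(U^L)-\sum_{l=1}^L H_b(e_l),
\end{equation}
and denote the supremum by $C_{\BSC}$. Fano's inequality gives $R_{\BSC}\le R$, so that
\begin{equation}\label{eq:order}
C_{\BSC}\le C_2\le C_3\le\dots\le C .
\end{equation}
We prove achievability for $C_{\BSC}$ and converses for $C_q$. The next lemma justifies the name. It is the standard passage from source codes with side information to channel codes. (See~\cite{Mondelli}, which also treats efficient encoding.)

\begin{lemma}
Every rate below $R_{\BSC}$ is achievable with a receiver that runs, at level $l$, the syndrome decoder of any given capacity-achieving family of linear codes for $\BSC(e_l)$.
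\end{lemma}
\begin{IEEEproof}
Fix $\epsilon>0$, and take codes of length $n$ with at most $e^{n(H_b(e_l)+\epsilon)}$ syndromes. Draw $n$ independent copies of $U^L$. The errors $U_l\oplus Q_l$ are i.i.d.\ Bernoulli$(e_l)$ in time. So a receiver that knows the syndromes of the levels recovers them one after another, with probability tending to one.

Call a label sequence good if its probability is at most $e^{-n(H(U^L)-\epsilon)}$, its conditional error probability is at most $\epsilon$, and its energy is at most $nE_X$. The first two events have probability $1-o(1)$. The third has probability at least $1/2-o(1)$ by the central limit theorem. Thus, for large $n$, there are at least $\frac13e^{n(H(U^L)-\epsilon)}$ good sequences. At least $\frac13e^{n(R_{\BSC}-(L+1)\epsilon)}$ of them share the same $L$ syndromes, and these form the codebook.
\end{IEEEproof}

\section{Monotone Distributions: Renewal Expansion}\label{sec:renewal}

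The construction has two steps. A renewal process splits the channel into Z-channels, and each Z-channel is split into BSCs. We begin with the second step.

For $x\in[0,1]$ and $m\ge1$, let
\begin{equation}\label{eq:alpha}
\alpha_j=\frac{x^{2^j}}{1+x^{2^j}},\qquad j=0,\dots,m-1 .
\end{equation}
Consider a block of bits $\mathbf b=(b_0,\dots,b_{m-1})$ and a \emph{gate} $G\in\{0,1\}$. The prediction of $b_j$ is the product $G\,b_0\cdots b_{j-1}$. Let $W_x(\cdot|G)$ be the distribution of the block when the $j$th prediction fails with probability $\alpha_j$, independently over $j$. Write $\ones$ for the all-ones block.

\begin{lemma}\label{lem:block}
For every $\mathbf b\ne\ones$, we have $W_x(\mathbf b|1)=x\,W_x(\mathbf b|0)$. Moreover, $W_x(\ones|1)\ge1-x$ and $W_x(\ones|0)\le2^{-m}$.
\end{lemma}
\begin{IEEEproof}
Let $j$ be the position of the first zero of $\mathbf b$. After position $j$, the predictions are zero for both gates. Positions $0,\dots,j$ contribute
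\[
\frac{x^{2^j}}{\prod_{i\le j}(1+x^{2^i})}\quad\text{if }G=1,\qquad
\frac{x^{2^j-1}}{\prod_{i\le j}(1+x^{2^i})}\quad\text{if }G=0,
\]
which proves the first claim. Next, $1/W_x(\ones|1)=\prod_{i<m}(1+x^{2^i})=\sum_{i<2^m}x^i$, which proves the second. The third follows from $\alpha_j\le1/2$.
\end{IEEEproof}

Now let $1=g_0\ge g_1\ge\dots\ge0$. Consider a renewal process on the integers that starts at $0$, and whose steps exceed $a$ with probability $g_a$. (Infinite steps are allowed.) A step has length $a\ge 1$ with probability $\pi_a=g_{a-1}-g_a$. A \emph{path to $v$} is a set $S=\{0=s_0<\dots<s_i=v\}$, and its weight $\pi(S)$ is the product of the probabilities of its steps. The total weight $u_v\le1$ of the paths to $v$ is the probability of a renewal at $v$. Conditioning on the last renewal up to $y$ gives
\begin{equation}\label{eq:renewal}
\sum_{v=0}^{y}u_v\,g_{y-v}=1,\qquad y=0,1,\dots
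\end{equation}

\begin{lemma}\label{lem:renewal}
Let $V$ have a distribution $P_V$ on $\{v<M:u_v>0\}$, and let $Z\ge0$ be an independent integer-valued noise. The channel from $V$ to $V+Z$ has a BSC expansion with input $V$, with $m\binom M2$ levels, and with
\begin{equation}\label{eq:fine}
R_{\BSC}\ge\EE\log\frac{u_V\,g_Z}{P_V(V)}-M^22^{-m}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $x_a=g_a/g_{a-1}$, with $0/0=0$, so that $x_1\cdots x_a=g_a$. Given $V$, draw a path $S$ to $V$ with probability $\pi(S)/u_V$. For each pair $0\le s<t<M$, form a block $\mathbf B_{s,t}$ of $m$ levels. If $(s,t)$ is a step of $S$, set $\mathbf B_{s,t}=\ones$. Otherwise, draw the block independently from $W_{x_{t-s}}(\cdot|0)$, conditioned to differ from $\ones$. The blocks determine $S$, and hence $V$.

The blocks are decoded in order of increasing $t$. On reaching $\mathbf B_{s,t}$, the receiver knows $S\cap[0,t)$. It sets $G_{s,t}=1$ if $s$ is the largest element of this set and $V+Z\ge t$, and $G_{s,t}=0$ otherwise. Its decisions within the block are the predictions for this gate.

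Entropy is at most cross entropy. Applying this to each error bit, with the reference probabilities \eqref{eq:alpha}, gives
\begin{equation}\label{eq:gibbs}
R_{\BSC}\ge\EE\log\frac{\prod_{s<t}W_{x_{t-s}}(\mathbf B_{s,t}|G_{s,t})}{P(\mathbf B)},
\end{equation}
where $P$ is the joint distribution of the blocks. Let $\Pi$ be the product of $W_{x_{t-s}}(\mathbf B_{s,t}|0)$ over the pairs that are not steps of $S$. By Lemma~\ref{lem:block},
\[
P(\mathbf B)\le\frac{P_V(V)\,\pi(S)}{u_V}\,\Pi\,(1-2^{-m})^{-M^2/2}.
\]

For the numerator, note that exactly one gate is open for each $t$ with $1\le t\le\min(V+Z,M-1)$, and none for larger $t$. Apart from the factors already in $\Pi$, the open gates along a step of length $a$ contribute at least
\[
x_1\cdots x_{a-1}(1-x_a)=\pi_a .
\]
The open gates with $t>V$ contribute $g_{\min(Z,M-1-V)}\ge g_Z$. Thus the numerator is at least $\Pi\,\pi(S)\,g_Z$. Substituting in \eqref{eq:gibbs}, and using $\log(1-2^{-m})\ge-2^{1-m}$, proves \eqref{eq:fine}.
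\end{IEEEproof}

\section{Modulation with hard decisions}\label{sec:main}

\subsection{Achieving the capacity with monotone noise}

\begin{theorem}\label{thm:ach}
Suppose that $f$ vanishes on $(-\infty,0)$ and is nonincreasing on $(0,\infty)$.
\begin{enumerate}
\item[(a)] For each $\epsilon>0$ there is a constant $b=b(f,\epsilon)$ such that, for all large $E_X$, some BSC expansion with at most $\log_2E_X+b$ levels has $R_{\BSC}\ge C-\epsilon$. For bounded $f$, the constant grows at most polynomially in $1/\epsilon$. The same holds for the shifts and the mirror image of $f$.
\item[(b)] Let $E_Y=E_X+E_N$. If $f(z)e^{z/E_Y}$ is nonincreasing on $(0,\infty)$, then
\[
C_{\BSC}=C=\log(eE_Y)-h(N).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For $\delta>0$, let $Z=\lfloor N/\delta\rfloor$ and $f_k=\Prob\{Z=k\}$. The sequence $f_k$ is nonincreasing. For small $\delta$,
\begin{equation}\label{eq:quant}
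H(Z)+\log\delta-h(N)=\EE\log\frac{\delta f(N)}{f_Z}\le\int_0^\delta f(z)\log\frac{f(z)}{f(\delta)}\,dz+f_0 .
\end{equation}
Here the first cell is bounded using $f_0\ge\delta f(\delta)$. A cell $k\ge1$ contributes at most $\delta f(k\delta)-f_k\le\delta f(k\delta)-\delta f((k+1)\delta)$, and these terms sum to $\delta f(\delta)\le f_0$. Since $h(N)$ is finite, the right side of \eqref{eq:quant} tends to zero with $\delta$. It is $O(\delta)$ for bounded $f$.

(a) We transmit $X=\delta(MK+V)$, where the coarse part $K$ and the fine part $V\in\{0,\dots,M-1\}$ are independent. The coarse part is decoded first. After that, the receiver knows $V+Z=\lfloor Y/\delta\rfloor-MK$.

For the fine part, apply Lemma~\ref{lem:renewal} with $g_k=f_k/f_0$ and $P_V(v)=u_v/\sum_{i<M}u_i$. Summing \eqref{eq:renewal} over $y<M$ gives $\sum_{i<M}u_i\ge Mf_0$. Hence the fine levels carry a rate of at least
\[
\log M-H(Z)-M^22^{-m},
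\]
and $P_V(v)\le1/(Mf_0)$ for all $v$.

For the coarse part, note that $\lfloor Y/(\delta M)\rfloor=K+J$, where $J=\lfloor(V+Z)/M\rfloor$. Since $\sum_{v<M}\lfloor(v+Z)/M\rfloor=Z$, we have
\[
\EE[J]\le\eta\triangleq\frac{\EE[Z]}{Mf_0}.
\]
The coarse levels are the binary digits of $K$, decoded from the least significant one as in~\cite{KASV}. The decision on digit $l\ge0$ is digit $l$ of $K+J$ after the lower digits of $K$ are subtracted. It errs exactly when digit $l$ of $J$ is one, which has probability at most $\eta2^{-l}$. As $H_b(x)\le2\sqrt x$, the entropies of these errors sum to at most $7\sqrt\eta$.

Let $K$ consist of the lowest $L_0$ digits of a geometric variable with mean $\bar K=E_X/(\delta M)-1$. Then $\EE[X]\le E_X$. The geometric variable has entropy at least $\log(e\bar K)$. By the estimate just used, its discarded digits have total entropy at most $7(\bar K2^{-L_0})^{1/2}$. Adding the two parts,
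\[
R_{\BSC}\ge\log\big(e(E_X-\delta M)\big)-\big(H(Z)+\log\delta\big)-7\sqrt\eta-M^22^{-m}-7(\bar K2^{-L_0})^{1/2}.
\]
Choose $\delta$, $M$, $m$, and $L_0$ in this order, so that \eqref{eq:quant} and the last three terms are each at most $\epsilon/5$ in size. Only $L_0=\log_2E_X+O(1)$ depends on $E_X$, and the claim follows from \eqref{eq:cap}. For bounded $f$, one may take $\delta$, $M$, and $m$ of orders $\epsilon$, $\epsilon^{-4}$, and $\log(1/\epsilon)$.

A shift of the noise is removed by the receiver. If the noise is $-N$, transmit $X=\delta(M(K+1)-V)$, which is admissible. Then
\[
\delta M2^{L_0}-Y=\delta\big(M(2^{L_0}-1-K)+V\big)+N,
\]
which is the previous channel with the digits of $K$ complemented.

(b) Since $Y\ge0$ has mean at most $E_Y$, we have $C\le\log(eE_Y)-h(N)$. For the other direction, let $\omega=e^{-\delta/E_Y}$. By the hypothesis, $g_k=f_k\omega^{-k}/f_0$ is nonincreasing. With the corresponding $u_v$, put $P^*(v)=(1-\omega)u_v\omega^v/f_0$. Then \eqref{eq:renewal} reads
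\[
\sum_{v\le y}P^*(v)f_{y-v}=(1-\omega)\omega^y .
\]
So $P^*$ is a probability distribution. If $V^*\sim P^*$, then $V^*+Z$ is distributed as $\lfloor Y^*/\delta\rfloor$, where $Y^*$ is exponential with mean $E_Y$.

The ratio of the density of $N\bmod\delta$ to that of $Y^*\bmod\delta$ is nonincreasing. Hence the first of these variables has the smaller mean, and
\[
\delta\,\EE[V^*]=E_X-\EE[Y^*\bmod\delta]+\EE[N\bmod\delta]\le E_X .
\]
Transmit $X=\delta V$, where $V$ is $V^*$ conditioned on $V^*<M$. This input is admissible. Letting $m\to\infty$ and then $M\to\infty$ in \eqref{eq:fine},
\[
C_{\BSC}\ge\EE\log\frac{f_Z}{(1-\omega)\omega^{V^*+Z}}
=H\big(\lfloor Y^*/\delta\rfloor\big)-H(Z)\ge\log(eE_Y)-\log\delta-H(Z).
\]
Now let $\delta\to0$ and use \eqref{eq:quant}.
\end{IEEEproof}

\subsection{A converse for any number of levels}

For a density $f$ of bounded variation, let $f'$ be its almost everywhere derivative, and define
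\begin{equation}
\gamma(f)=\int|f'|-\tfrac12\TV(f).
\end{equation}
Let $J^+$ and $J^-$ be the masses of the positive and negative singular parts of the derivative of $f$. For piecewise smooth $f$, these are the totals of the upward and downward jumps. The total rise and the total fall of $f$ both equal $\TV(f)/2$, so
\begin{equation}\label{eq:gamma}
\gamma(f)=\int(f')^+-J^-=\int(f')^--J^+ .
\end{equation}

The idea of the converse is as follows. As the levels are revealed, the conditional density of $Y$ changes from a nearly flat function to a shift of $f$. A level that loses no information multiplies this density by a function with at most $q$ values. Such a factor can change the slope substantially at only $q$ widely separated scales, whereas a smooth rise must appear at all small scales.

To make this precise, fix an expansion. Let $p_l(y)=\EE[f(y-X)|U^l]$, so that $p_0=p_Y$ and $p_L=f(\cdot-X)$, and let $\Fc_l=\sigma(Y,U^l)$. The \emph{cells} of level $l$ are the sets on which $\phi_l(\cdot,U^{l-1})$ takes each of its values. With $0/0=0$, put $\lambda_l=p_l/p_{l-1}$, and let $\hat\lambda_l$ equal $\int_Ip_l/\int_Ip_{l-1}$ on each cell $I$. For $t\ge0$, define
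\[
r_l(t)=\frac{p_l(Y+t)}{p_l(Y)},\qquad
\rho_l(t)=\frac{r_l(t)}{r_{l-1}(t)},\qquad
\xi_l(t)=\frac{\sqrt{\lambda_l(Y+t)}-\sqrt{\hat\lambda_l(Y+t)}}{\sqrt{\lambda_l(Y)}} .
\]

\begin{lemma}\label{lem:ratio}
For each $t$, the sequence $r_l(t)$ is an $\Fc_l$-supermartingale, and
\begin{equation}\label{eq:xi}
\sum_{l=1}^L\EE\big[r_{l-1}(t)\,\xi_l(t)^2\big]\le\Lambda .
\end{equation}
Suppose that $Y+t$ and $Y+t'$ lie in the same cell of level $l$, and that $r_{l-1}$ and $r_l$ lie in $[\frac12,\frac32]$ at both $t$ and $t'$. Then
\begin{equation}\label{eq:cell}
|\rho_l(t)-\rho_l(t')|^2\le24\big(\xi_l(t)^2+\xi_l(t')^2\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each $y$, the sequence $p_l(y)$ is a nonnegative martingale, so $p_l(y)>0$ implies $p_{l-1}(y)>0$ almost surely. For any $\psi=\psi(y,U^{l-1})\ge0$, it follows that
\[
\EE[\psi\,r_l(t)]=\int\EE\big[\psi\,p_l(y+t);\,p_l(y)>0\big]dy
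\le\int\EE\big[\psi\,p_{l-1}(y+t);\,p_{l-1}(y)>0\big]dy=\EE[\psi\,r_{l-1}(t)].
\]

Next, $p_{l-1}\hat\lambda_l$ is a probability density, and relative entropy dominates the squared Hellinger distance. Therefore
\begin{align*}
I(U_l;Y|U^{l-1})-I(U_l;Q_l|U^{l-1})&=\EE\,D(p_l\|p_{l-1}\hat\lambda_l)\\
&\ge\EE\int p_{l-1}\Big(\sqrt{\lambda_l}-\sqrt{\hat\lambda_l}\Big)^2
\ge\EE\big[r_{l-1}(t)\xi_l(t)^2\big].
\end{align*}
The last step shifts the integral by $t$ and restricts it to $\{y:p_l(y)>0\}$. Summing over $l$ gives \eqref{eq:xi}.

Finally, under the stated conditions, $\rho_l(t)=\lambda_l(Y+t)/\lambda_l(Y)\le3$, and likewise at $t'$. Since $\hat\lambda_l$ is constant on the cell, $\sqrt{\rho_l(t)}-\sqrt{\rho_l(t')}=\xi_l(t)-\xi_l(t')$. Thus $|\rho_l(t)-\rho_l(t')|\le2\sqrt3\,|\xi_l(t)-\xi_l(t')|$, which gives \eqref{eq:cell}.
\end{IEEEproof}

Below, $\Delta z_l=z_l-z_{l-1}$. For a stopping time $\sigma$, we use the seminorm
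\[
\|z\|=\Big(\sum_{l=1}^L\EE\big[\,|z_l|^2;\ l<\sigma\big]\Big)^{1/2},
\]
where $|\cdot|$ is the Euclidean norm if $z_l$ is a vector.

\begin{lemma}\label{lem:rise}
Let $f$ have bounded variation. For each $q$ and $\epsilon>0$ there is a constant $\Gamma=\Gamma(f,q,\epsilon)$ such that every expansion with $q$-valued decisions, and every density $\bar p$, satisfy
\begin{equation}\label{eq:rise}
\gamma(f)\le\tfrac12\TV(\bar p)+5\epsilon+\Gamma\big(\|p_Y-\bar p\|_1+\sqrt\Lambda\big).
\end{equation}
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: one scale.} Let $\kappa=\TV(f)$. Fix $t>0$, and consider the slope $a_l=(r_l(t)-1)/t$. It is a supermartingale, and
\begin{equation}\label{eq:l1}
\EE|a_l|\le\frac1t\,\EE\int|p_l(y+t)-p_l(y)|\,dy\le\kappa .
\end{equation}
Clipping it to $[-A,A]$ gives
\[
c_l=\min(a_l,A)+(a_l+A)^- .
\]
The first term is a supermartingale and the second is a submartingale. By \eqref{eq:l1}, their total expected drifts are at most $2\kappa$ and $\kappa$ in size. Hence
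\begin{equation}\label{eq:qv}
\sum_l\EE[(\Delta c_l)^2]=\EE[c_L^2]-\EE[c_0^2]-2\sum_l\EE[c_{l-1}\Delta c_l]\le w(A)\triangleq A^2+6\kappa A .
\end{equation}

Let $\chi_l=\Prob\{f'(N)>0\,|\,\Fc_l\}$. This is a martingale in $[0,1]$, and $\chi_L$ is the indicator of $f'(N)>0$. Only the submartingale part of $c_l$ has positive drift, so $\sum_l\EE[\chi_{l-1}\Delta c_l]\le\EE[(a_L+A)^-]$. Expanding the increments of $\chi_lc_l$ then gives
\begin{equation}\label{eq:cov}
\sum_l\EE[\Delta\chi_l\,\Delta c_l]\ge\EE[\chi_Lc_L]-\EE[(a_L+A)^-]-\EE[\chi_0c_0].
\end{equation}
The last term satisfies
\[
\EE[\chi_0c_0]\le\EE[a_0^+]\le\frac1{2t}\int|p_Y(y+t)-p_Y(y)|\,dy\le\tfrac12\TV(\bar p)+\frac{\|p_Y-\bar p\|_1}{t}.
\]

The other two terms on the right of \eqref{eq:cov} depend only on $f$, $A$, and $t$. Indeed, $a_L=d_t(N)/f(N)$, where $d_t(z)=(f(z+t)-f(z))/t$. As $t\to0$, we have $d_t\to f'$ almost everywhere. Also, $d_t$ is the sum of a local average of $f'$, which tends to $f'$ in $L^1$, and a function whose negative part has integral at most $J^-$. Therefore
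\[
\liminf_{t\to0}\Big(\EE[\chi_Lc_L]-\EE[(a_L+A)^-]\Big)\ge\int\min\big((f')^+,Af\big)-\int(f'+Af)^--J^- .
\]
Since $f'=0$ almost everywhere on $\{f=0\}$, the right side tends to $\gamma(f)$ as $A\to\infty$, by \eqref{eq:gamma}. We can thus fix $A$ and $t^*>0$, depending only on $f$ and $\epsilon$, such that for all $t\le t^*$,
\begin{equation}\label{eq:lower}
\sum_l\EE[\Delta\chi_l\,\Delta c_l]\ge\gamma(f)-2\epsilon-\tfrac12\TV(\bar p)-\frac{\|p_Y-\bar p\|_1}{t}.
\end{equation}

\emph{Step 2: many scales.} Let $k$, $A'$, and $\theta<1$ be parameters with $\theta\le t^*$ and $\theta A'\le1/2$. Use the scales $t_j=\theta^j$, $j=1,\dots,k$. From now on, $a_l$, $c_l$, $r_l$, $\rho_l$, and $\xi_l$ are vectors, with a superscript $j$ for the entry at scale $t_j$. Let $\sigma$ be the first $l$ with $\max_j|a_l^j|>A'$, or $\infty$ if there is none. The maximal inequality for supermartingales and \eqref{eq:l1} give
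\begin{equation}\label{eq:stop}
\Prob\{\sigma\le L\}\le3k\kappa/A' .
\end{equation}

Consider a level $l<\sigma$. All entries of $r_{l-1}$ and $r_l$ lie in $[\frac12,\frac32]$. Group the indices $j$ by the cell that contains $Y+t_j$. There are at most $q$ groups. Let $j$ be the largest index of a group, and let $i<j$ be another member. Since $\Delta a_l^i=r_{l-1}^i(\rho_l^i-1)/t_i$, and likewise for $j$, \eqref{eq:cell} gives
\[
|\Delta c_l^i|\le|\Delta a_l^i|\le\frac{3}{2t_i}\big(2t_j|\Delta a_l^j|+5|\xi_l|\big)\le3\theta|\Delta a_l|+8\theta^{-k}|\xi_l| .
\]
The largest indices of the groups together contribute at most $\sqrt q\,|\Delta c_l|$. Thus, for $l<\sigma$,
\[
\frac1k\sum_j|\Delta c_l^j|\le\frac{\sqrt q}{k}|\Delta c_l|+3\theta|\Delta a_l|+8\theta^{-k}|\xi_l| .
\]

By \eqref{eq:qv}, $\|\Delta c\|^2\le k\,w(A)$. Before time $\sigma$, each $a_l^j$ equals its clipped version at $A'$, so $\|\Delta a\|^2\le k\,w(A')$. By \eqref{eq:xi}, $\|\xi\|^2\le2k\Lambda$. Also $\|\Delta\chi\|\le1$, and
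\[
\sum_l\EE\big[(\Delta\chi_l)^2;\ l\ge\sigma\big]\le2\,\Prob\{\sigma\le L\},
\]
because the step at $\sigma$, and all later steps together, each contribute at most $\Prob\{\sigma\le L\}$. Apply the Cauchy--Schwarz inequality separately to $l<\sigma$ and to $l\ge\sigma$. With \eqref{eq:stop}, this gives
\begin{equation}\label{eq:upper}
\frac1k\sum_{j,l}\EE[\Delta\chi_l\,\Delta c_l^j]\le\sqrt{\frac{q\,w(A)}k}+\sqrt{\frac{6k\kappa\,w(A)}{A'}}+3\theta\sqrt{k\,w(A')}+8\theta^{-k}\sqrt{2k\Lambda}.
\end{equation}
Choose $k$, then $A'$, and then $\theta$, so that each of the first three terms is at most $\epsilon$. None of these choices depends on the expansion. Comparing \eqref{eq:upper} with the average of \eqref{eq:lower} over the $k$ scales proves \eqref{eq:rise}, with $\Gamma=8\theta^{-k}\sqrt{2k}$.
\end{IEEEproof}

\begin{theorem}\label{thm:conv}
If $f$ has bounded variation and $\gamma(f)>0$, then for every finite $q$,
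\[
\liminf_{E_X\to\infty}\,(C-C_q)>0 .
\]
\end{theorem}
\begin{IEEEproof}
Take $\bar p$ as in \eqref{eq:dual}, so that $\TV(\bar p)\to0$. Uniformly over expansions, $\Lambda+D(p_Y\|\bar p)\le C-R+o(1)$. By Pinsker's inequality,
\[
\big(\|p_Y-\bar p\|_1+\sqrt\Lambda\big)^2\le3\big(\Lambda+D(p_Y\|\bar p)\big).
\]
Lemma~\ref{lem:rise} with $\epsilon=\gamma(f)/10$ now gives $C-R\ge\gamma(f)^2/(12\Gamma^2)-o(1)$.
\end{IEEEproof}

Achievability and converse meet when the density has at most one jump.

\begin{theorem}\label{thm:iff}
Let $f$ have bounded variation, and let it be absolutely continuous on each side of a point $z_0$. The following are equivalent.
\begin{enumerate}
\item[(i)] $C-C_{\BSC}\to0$ as $E_X\to\infty$.
\item[(ii)] $\liminf_{E_X\to\infty}(C-C_q)=0$ for some finite $q$.
\item[(iii)] The density vanishes on one side of $z_0$ and is monotone on the other.
\end{enumerate}
\end{theorem}
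\begin{IEEEproof}
Theorem~\ref{thm:ach}(a) shows that (iii) implies (i), and \eqref{eq:order} shows that (i) implies (ii). Assume (ii), so that $\gamma(f)\le0$ by Theorem~\ref{thm:conv}. One of $J^+$ and $J^-$ is zero. If $J^-=0$, then \eqref{eq:gamma} gives $f'\le0$ almost everywhere, so $f$ is nonincreasing on each side of $z_0$. Being nonnegative and integrable, it must vanish to the left of $z_0$. The case $J^+=0$ is symmetric.
\end{IEEEproof}

\subsection{The AWGN channel}

Now let $N$ be standard Gaussian, and let $X$ be real with $\EE[X^2]\le\SNR$. Then $C=\frac12\log(1+\SNR)$, and $C_q$ is defined as before under this constraint. Let $\mathrm{mse}_q$ be the least mean squared error of a $q$-point quantizer for a standard Gaussian variable. It is classical that $\mathrm{mse}_q=O(q^{-2})$~\cite{Gray}.

\begin{theorem}\label{thm:awgn}
There is an absolute constant $c>0$ such that, for all $\SNR>0$ and $q\ge2$,
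\begin{equation}
\frac{c\,\min(1,\SNR)^8}{q^2}\le C-C_q\le\mathrm{mse}_q\cdot C .
\end{equation}
In particular, $C_{\BSC}<C$ at every positive SNR, and the gap stays bounded away from zero as $\SNR\to\infty$.
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\subsection{Examples}

The following statements are for the mean constraint.
\begin{itemize}
\item For gamma and Weibull noise, BSC expansions achieve the high SNR capacity if and only if the shape parameter is at most one. In both families, the AEN channel lies exactly on the boundary.
\item For gamma noise with shape $k\le1$, Theorem~\ref{thm:ach}(b) applies whenever $E_X/E_N\ge1/k-1$. For the square of a centered real Gaussian variable, $C_{\BSC}=C$ from $0$~dB upward.
\item For a standard Gaussian variable conditioned to exceed $z_0$, BSC expansions achieve the high SNR capacity if and only if $z_0\ge0$. A jump alone is thus not enough.
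\item For Laplace, Rayleigh, lognormal, and inverse Gaussian noise, a gap remains at high SNR for every finite $q$.
\end{itemize}

\section{Discussion}\label{sec:discuss}

We close with some remarks.
\begin{itemize}
\item With $x=e^{-\lambda}$, the probabilities \eqref{eq:alpha} are $1/(1+e^{\lambda2^j})$. These are the digit probabilities of the exponential distribution in~\cite{KASV}. Here they serve to split a Z-channel into BSCs, so they remain useful when the digits of the noise are dependent.

\item The converses cover the modulo-$q$ expansions of~\cite{KASV,SKAV} for fixed $q$, errors-and-erasures decoders, and decoders with quantized likelihood ratios. They concern symbol-wise expansions in which each level is decoded from its own decision and the earlier levels. They do not apply to a receiver that accumulates decisions across levels, which amounts to soft decoding, or to inner codes of growing length.

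\item Densities with several jumps and $\gamma(f)\le0$ are not classified here, apart from the monotone ones. The constants in the converses are small and have not been optimized, so the value of the high SNR gap for the AWGN channel remains unknown. For bounded densities, our construction uses polynomially many extra levels in $1/\epsilon$, against $O(\log(1/\epsilon))$ for exponential noise in~\cite{KASV}. We do not know if this increase is necessary.
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:awgn}}

\emph{Upper bound.} We use Gaussian rate splitting~\cite{Rimoldi}. Let $X=\sum_lU_l$, where the $U_l$ are independent centered Gaussian variables, chosen so that $Y_l=Y-\sum_{j<l}U_j$ has variance $(1+\SNR)^{1-(l-1)/L}$ for $l=1,\dots,L+1$. The pair $(U_l,Y_l)$ is independent of $U^{l-1}$, and its squared correlation is $\nu=1-e^{-2C/L}$. Let $Q_l$ be the optimal $q$-point quantization of $Y_l$. Estimating $U_l$ from $Q_l$ leaves a fraction $1-\nu(1-\mathrm{mse}_q)$ of its variance, so
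\[
I(U_l;Q_l|U^{l-1})\ge-\tfrac12\log\big(1-\nu(1-\mathrm{mse}_q)\big)\ge\tfrac12\nu(1-\mathrm{mse}_q).
\]
Summing over $l$ and letting $L\to\infty$ gives $C_q\ge(1-\mathrm{mse}_q)C$.

\emph{Lower bound.} Let $\bar p$ be the centered Gaussian density with variance $1+\SNR$. The identity in \eqref{eq:dual} gives
\begin{equation}\label{eq:gdual}
C-R\ge\Lambda+D(p_Y\|\bar p).
\end{equation}
Put
\[
\beta=\tfrac12\big(\TV(f)-\TV(\bar p)\big)=\frac{1-(1+\SNR)^{-1/2}}{\sqrt{2\pi}},
\]
which is within constant factors of $\min(1,\SNR)$. If $\|p_Y-\bar p\|_1>\beta^2/4$, then $C-R\ge\beta^4/32$ by Pinsker's inequality, and we are done. Assume the contrary.

By Bayes' rule, $r_l(t)=\EE[e^{-tN-t^2/2}|\Fc_l]$. So $r_l(t)$ and its derivatives in $t$ are martingales. Let $s_l=r_l'(0)=-\EE[N|\Fc_l]$. We have $\EE|s_L|=\TV(f)$ and $\EE|s_0|=\|p_Y'\|_1$. Compare $p_Y'$ with its difference quotient at step $\beta$. Since $\|p_Y''\|_1\le\|f''\|_1\le1$,
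\[
\|p_Y'\|_1\le\TV(\bar p)+\frac2\beta\|p_Y-\bar p\|_1+\frac\beta2\le\TV(f)-\beta .
\]
Hence
\begin{equation}\label{eq:score}
\sum_l\EE[(\Delta s_l)^2]=\EE[(s_L-s_0)^2]\ge\beta^2 .
\end{equation}

Let $T=\sup_{0\le t\le1}\max(|r_L'(t)|,|r_L''(t)|)$. This is a function of $N$ alone, and $c_0=(\EE[T^2])^{1/2}\ge1$ is a finite absolute constant. Let $\sigma$ be the first $l$ with $\EE[T|\Fc_l]>A$. By Doob's inequality, $\Prob\{\sigma\le L\}\le c_0^2/A^2$. Burkholder's inequality~\cite{Burkholder} bounds $\EE[(\sum_l(\Delta s_l)^2)^2]$ by an absolute constant times $\EE[s_L^4]=3$. By the Cauchy--Schwarz inequality, there is thus an absolute constant $c_1\ge1$ with
\[
\sum_l\EE\big[(\Delta s_l)^2;\ l\ge\sigma\big]\le c_1/A .
\]
Take $A=2c_1/\beta^2$. Then \eqref{eq:score} gives $\|\Delta s\|\ge\beta/2$.

Let $\tau=\beta/(30c_0A)$. For $l<\sigma$, we have $|r_l'|\le A$ on $[0,\tau]$. Since $r_l(0)=1$, it follows that $r_l\in[\frac12,\frac32]$ there. Let $\mu_l=\min_{[0,\tau]}|\rho_l'|$. From
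\[
\rho_l'=\frac{\Delta r_l'}{r_{l-1}}-\frac{r_{l-1}'\,\Delta r_l}{r_{l-1}^2}
\]
and $\Delta r_l(0)=0$, we obtain, for $l<\sigma$,
\[
\tfrac23|\Delta s_l|\le\mu_l+\int_0^\tau|\Delta r_l''|\,dt+4A\int_0^\tau|\Delta r_l'|\,dt .
\]
Each integral has seminorm at most $c_0\tau$, by Minkowski's inequality and the orthogonality of martingale increments. Therefore
\begin{equation}\label{eq:mu}
\|\mu\|\ge\beta/3-5Ac_0\tau=\beta/6 .
\end{equation}

Now take the $2q$ points $t_j=j\tau/(2q)$, $j=1,\dots,2q$, and a level $l<\sigma$. Pair each index $i$ with the next index $j$, if any, for which $Y+t_j$ lies in the same cell as $Y+t_i$. There are at least $q$ such pairs, and each index occurs in at most two. For each pair, the mean value theorem gives $|\rho_l(t_i)-\rho_l(t_j)|\ge\mu_l\tau/(2q)$. Summing \eqref{eq:cell} over the pairs,
\[
\frac{\mu_l^2\tau^2}{4q}\le48\sum_{j=1}^{2q}\xi_l(t_j)^2 .
\]
By \eqref{eq:xi}, $\|\xi(t_j)\|^2\le2\Lambda$ for each $j$. With \eqref{eq:mu}, we conclude that
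\[
\Lambda\ge\frac{\|\mu\|^2\tau^2}{768\,q^2}\ge\frac{\beta^2\tau^2}{36\cdot768\,q^2}.
\]
As $\tau$ is an absolute constant times $\beta^3$, the lower bound follows from \eqref{eq:gdual}.

\end{document}
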